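\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The Jackson Inequality for Fractional Symmetrized Neural Network Operators: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dos Santos and Sales state the inequality $\|S_nf-f\|\le C\omega_2(f,1/n)$ for neural network operators with a fractional activation function. As printed, the statement is false, because the operators annihilate constants. Making the activation sigmoidal does not save it. We prove the inequality for every density with the moment properties that their argument assumes, and we show that averaging the sigmoidal activation over a unit interval supplies these properties. The proof subtracts one chord and sums second differences. It covers every continuous complex-valued function, every $n$ and the whole interval, with an explicit constant. Uniform convergence, a first-order rate and stability follow at once.
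\end{abstract}

\tableofcontents

\section{Introduction}

Neural network operators approximate a function by weighting its samples with translates of a density built from an activation function \cite{CC,CS}. Dos Santos and Sales \cite{SS} put a fractional exponent into the activation. Their main result, \cite[Theorem 3.1]{SS}, bounds the error for $f\in C^2([-a,a],\mathbb C)$ by $C\omega_2(f,1/n)$. That statement fails for $f\equiv1$, so it cannot be proved as it stands. Its proof assumes moment identities that the density does not satisfy. The proof also uses the bound $|f''|\le\omega_2(f,1/n)$, which fails for $f(x)=x^2$ and $n\ge2$.

For positive operators that reproduce affine functions, estimates by $\omega_2$ are classical. One method replaces $f$ by a smooth function and applies Taylor's formula; see Gonska and Kovacheva \cite{GK}. The work closest to ours is the direct method of P\u alt\u anea \cite{P88,P04}, which subtracts a chord and bounds the remainder at every point. Adell and Lekuona \cite{AL} work with piecewise linear functions. Averaged kernels appear in sampling theory \cite{ACV}. For compactly supported kernels, Acu and Ra\c sa \cite{AR} show that averaging the activation yields operators that reproduce affine functions away from the endpoints.

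We borrow the chord and the averaging from this literature. The simplification is that the operator sees only a sequence of equally spaced samples. Away from the evaluation point, it is therefore enough to estimate that sequence, and this takes two summations. The function is neither smoothed nor extended beyond its interval. No outside approximation theorem is used.

\section{Mathematical Background}

Let $I=[-a,a]$, and let $\|\cdot\|$ be the supremum norm on $I$. For a continuous complex-valued $f$ on an interval, put $\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$ and
\[
\omega(f,t)=\sup_{|x-y|\le t}|f(x)-f(y)|,\qquad
\omega_2(f,t)=\sup_{0\le h\le t}\,\sup_x|\Delta_h^2f(x)|,
\]
where all arguments of $f$ lie in its domain. Clearly $\omega_2(f,t)\le2\omega(f,t)\le4\sup|f|$.

The activation and density of \cite{SS} are
\[
\phi(x)=\frac1{1+q^{A\theta|x|^\alpha}},\qquad
W(x)=\tfrac12\bigl(\phi(x+1)-\phi(x-1)\bigr),
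\]
where $q,\theta>0$ and $0<\alpha\le1$. The constant $A$ is not specified there, and we allow any real value. Put $\lambda=|A\theta\log q|$. If $\lambda=0$, then $W=0$. For $\lambda>0$ we define a \emph{signed} and an \emph{averaged} activation, each with its density:
\begin{align*}
\sigma(x)&=\frac1{1+e^{-\lambda\operatorname{sgn}(x)|x|^\alpha}},&
V(x)&=\tfrac12\bigl(\sigma(x+1)-\sigma(x-1)\bigr),\\
\psi(x)&=\int_{-1/2}^{1/2}\sigma(x+t)\,dt,&
U(x)&=\tfrac12\bigl(\psi(x+1)-\psi(x-1)\bigr).
\end{align*}
The function $\sigma$ equals $\phi$ on one half-line and $1-\phi$ on the other.

For a density $K$, the operator is
\[
S_n^K(f;x)=\sum_{k\in\mathbb Z}y_k\,K(nx-k),\qquad y_k=f(k/n).
\]
If $f$ is given only on $I$, this defines $y_k$ only for $|k|\le N=\lfloor na\rfloor$, and \cite{SS} does not say how to choose the other values. Unless stated otherwise, we continue the samples in arithmetic progression:
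\begin{equation}\label{eq:cont}
y_{k+1}-2y_k+y_{k-1}=0\qquad(|k|\ge N).
\end{equation}
When $N=0$ the common difference is not determined by \eqref{eq:cont}, and we take it to be $(f(a)-f(-a))/(2an)$. In all cases $S_n^K$ is linear.

Write
\[
m_K(u)=\sum_k(k-u)K(u-k),\qquad M_K=\sup_u\sum_k(k-u)^2K(u-k).
\]
We call $K$ \emph{admissible} if, for all real $u$,
\begin{equation}\label{eq:adm}
K(u)\ge0,\qquad\sum_kK(u-k)=1,\qquad m_K(u)=0,\qquad M_K<\infty.
\end{equation}
These are the four properties of the density on which the argument in \cite{SS} relies.

\section{Main Results}

\subsection{Jackson-Type Inequalities}

\begin{theorem}[Jackson Inequality]\label{thm:J}
Let $K$ be admissible. For all $f\in C(I,\mathbb C)$, $n\ge1$ and $x\in I$,
\[
|S_n^K(f;x)-f(x)|\le\Bigl(3+\frac{M_K}2\Bigr)\,\omega_2\Bigl(f,\frac1n\Bigr).
\]
If instead $f\in C(\mathbb R,\mathbb C)$, $\omega_2(f,1/n)<\infty$ and $y_k=f(k/n)$ for all $k$, the inequality holds for all real $x$ with the constant $1+M_K/2$.
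\end{theorem}

\begin{proof}
Put $w=\omega_2(f,1/n)$ and $u=nx$, and suppose first that $N\ge1$. Among the intervals $[j,j+1]\subset[-N,N]$ with $j\in\mathbb Z$, choose one nearest to $u$. Its distance from $u$ is less than $1$. Let $\ell$ be the affine function with $\ell(j)=y_j$ and $\ell(j+1)=y_{j+1}$. We compare both $f(x)$ and $S_n^K(f;x)$ with $\ell(u)$.

\emph{The function.} Let $g(s)=f(s/n)-\ell(s)$. Take $s$ maximizing $|g|$ on $[j,j+1]$, and let $h$ be its distance to the nearer endpoint. One of $g(s\pm h)$ is zero and the other has modulus at most $|g(s)|$. Hence
\begin{equation}\label{eq:max}
\max_{[j,j+1]}|g|=|g(s)|\le|\Delta_h^2g(s)|\le w.
\end{equation}
If $u$ lies beyond an endpoint $e$ of this interval, then $g(u)=\Delta^2_{|u-e|}g(e)-g(2e-u)$ with $2e-u\in[j,j+1]$. In either case,
\begin{equation}\label{eq:fun}
|f(x)-\ell(u)|\le2w.
\end{equation}

\emph{The samples.} The sequence $r_k=y_k-\ell(k)$ vanishes at $j$ and $j+1$. Each of its second differences is either a value of $\Delta^2_{1/n}f$ or, by \eqref{eq:cont}, zero. Summing once gives $|r_{k+1}-r_k|\le|k-j|\,w$, and summing again gives
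\[
|r_k|\le\tfrac12(k-j)(k-j-1)\,w\qquad(k\in\mathbb Z).
\]
Expand this quadratic in powers of $k-u$ and use \eqref{eq:adm}. The series converge absolutely, and
\begin{equation}\label{eq:sam}
|S_n^K(f;x)-\ell(u)|=\Bigl|\sum_kr_kK(u-k)\Bigr|
\le\frac w2\bigl(M_K+(u-j)(u-j-1)\bigr).
\end{equation}
Since $(u-j)(u-j-1)\le2$, adding \eqref{eq:fun} and \eqref{eq:sam} proves the inequality.

If $N=0$, let $g$ be $f$ minus its chord over $I$. Then $f(x)-S_n^K(f;x)=g(x)-g(0)$. The argument for \eqref{eq:max} gives $\|g\|\le\omega_2(f,a)\le w$, so the error is at most $2w$.

On the real line, take $j=\lfloor u\rfloor$. Then $|g(u)|\le w$ by \eqref{eq:max}, and $(u-j)(u-j-1)\le0$ in \eqref{eq:sam}.
\end{proof}

\begin{theorem}[The Corrected Fractional Density]\label{thm:U}
For all $\lambda>0$ and $0<\alpha\le1$, the density $U$ is admissible. Thus $S_n^U$ satisfies the Jackson inequality with a constant depending only on $\lambda$ and $\alpha$. The density $V$ satisfies the conditions in \eqref{eq:adm} other than the one on the first moment.
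\end{theorem}

\begin{proof}
The function $\sigma$ increases continuously from $0$ to $1$, and $\sigma(-x)=1-\sigma(x)$. So $V$ is positive and even, and $V(x)\le e^{-\lambda(|x|-1)^\alpha}$ for $|x|\ge1$. Also $U(x)=\int_{-1/2}^{1/2}V(x+t)\,dt>0$. The moment series of both densities therefore converge locally uniformly to continuous $1$-periodic functions, and $M_V,M_U<\infty$.

Telescoping gives $\sum_kV(u-k)=\sigma(+\infty)-\sigma(-\infty)=1$, and integration gives the same for $U$. Finally, $m_V$ is odd and $1$-periodic, so its integral over any period vanishes. Hence
\[
m_U(u)=\int_{-1/2}^{1/2}\bigl(m_V(u+t)+t\bigr)\,dt=0.\qedhere
\]
\end{proof}

We next show that neither $W$ nor $V$ can replace $U$, and that our convention \eqref{eq:cont} is not the cause. Call a continuation of the samples \emph{moderate} if $|y_k|\le B(1+(k/n)^2)$ with $B$ independent of $k$ and $n$. This includes every bounded extension of $f$. It also includes \eqref{eq:cont} when $f\in C^1(I,\mathbb C)$, since then $|y_{k+1}-y_k|\le\|f'\|/n$.

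\begin{theorem}[Failure Without the Correction]\label{thm:false}
The following hold for every moderate continuation.
\begin{enumerate}
\item[(a)] For all $q,\theta,A,\alpha$ and $f\equiv1$, we have $S_n^W(f;0)\to0$, although $\omega_2(f,\cdot)=\omega(f,\cdot)=0$. If all $y_k$ equal $1$, then $S_n^Wf\equiv0$ for every $n$. Thus Theorems 3.1--3.3 of \cite{SS} are false as printed.
\item[(b)] For all $\lambda>0$, $0<\alpha\le1$ and every nonconstant $f\in C^2(I,\mathbb C)$,
\[
\liminf_{n\to\infty}n\|S_n^Vf-f\|>0,\qquad\text{whereas}\qquad
\omega_2(f,1/n)\le\|f''\|\,n^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\phi$ is even, $W$ is odd. Moreover, $\phi$ approaches its common limit at $\pm\infty$ faster than any power, so $W$ decays faster than any power. Telescoping gives $\sum_kW(u-k)=\phi(+\infty)-\phi(-\infty)=0$. For a general moderate continuation, oddness gives $S_n^W(f;0)=\sum_{|k|>N}y_kW(-k)\to0$.

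(b) By Appendix~\ref{app}, there is $u_0$ with $m_V(u_0)\ne0$. Choose $x_0\in(-a,a)$ with $f'(x_0)\ne0$, and put $x_n=(\lfloor nx_0\rfloor+u_0)/n$, so that $x_n\to x_0$. There is a constant $B'$ such that, for all large $n$ and all $k$,
\[
|y_k-f(x_n)-f'(x_n)(k/n-x_n)|\le B'(k/n-x_n)^2.
\]
For $|k|\le N$ this is Taylor's inequality. For $|k|>N$ it follows from moderate growth and $|k/n-x_n|\ge(a-|x_0|)/2$. Summing against $V(nx_n-k)$ gives
\[
S_n^V(f;x_n)-f(x_n)=\frac{f'(x_n)\,m_V(u_0)}n+O(n^{-2}),
\]
which proves the first assertion. The second is Taylor's inequality again.
\end{proof}

\subsection{Uniform Convergence}

\begin{theorem}[Uniform Convergence]
For every $f\in C(I,\mathbb C)$, we have $\|S_n^Uf-f\|\to0$.
\end{theorem}

\begin{proof}
Uniform continuity gives $\omega_2(f,1/n)\le2\omega(f,1/n)\to0$. Apply Theorems~\ref{thm:J} and~\ref{thm:U}.
\end{proof}

\subsection{Convergence Rate}

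\begin{theorem}[Convergence Rate]\label{thm:rate}
Let $f\in C(I,\mathbb C)$. Then $\|S_n^Uf-f\|\le(6+M_U)\,\omega(f,1/n)$ for all $n\ge1$. For $na\ge1$ and $x\in I$, the signed density satisfies
\[
|S_n^V(f;x)-f(x)|\le\Bigl(3+\frac{M_V}2\Bigr)\omega_2\Bigl(f,\frac1n\Bigr)+4\,|m_V(nx)|\,\omega\Bigl(f,\frac1n\Bigr).
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:J} and $\omega_2\le2\omega$. For the second, repeat the proof of Theorem~\ref{thm:J}, keeping $m=m_V(u)$. Two terms are added to the bound in \eqref{eq:sam}. The identity $\sum_k\ell(k)V(u-k)=\ell(u)+m(y_{j+1}-y_j)$ contributes at most $|m|\,\omega(f,1/n)$. The linear term of the quadratic contributes $\frac w2(2u-2j-1)m\le3|m|\,\omega(f,1/n)$.
\end{proof}

\subsection{Stability of the Operators}

\begin{theorem}[Stability]
For $f_1,f_2\in C(I,\mathbb C)$ and $n\ge1$,
\[
\|S_n^Uf_1-S_n^Uf_2\|\le(13+2M_U)\,\|f_1-f_2\|.
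\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:J} to $f=f_1-f_2$ and use $\omega_2(f,1/n)\le4\|f\|$.
\end{proof}

\section{Results}

For the corrected density, Theorems~\ref{thm:J} and~\ref{thm:U} give the whole conclusion asserted in \cite[Theorem 3.1]{SS}. It holds for every $n$ and up to the endpoints, the constant is independent of $f$ and $a$, and continuity replaces the $C^2$ hypothesis.

On the real line, little can be improved. Testing the inequality on $1$ and $x$ shows that both identities in \eqref{eq:adm} are necessary. Testing it on $x^2$ shows that any valid constant is at least $M_K/2$.

The constant $1+M_K/2$ agrees with P\u alt\u anea's general estimate for positive operators \cite{P04}, and we do not claim it as new. The chord bound \eqref{eq:max} is classical and is usually credited to Burkill \cite{B}. The maximum argument for it appears in \cite{P88}, together with further bounds on the remainder in several ranges outside the chord's interval. Here the single bound on $r_k$ handles every sample. Compared with the smoothing method, the proof needs no extension of $f$, no auxiliary smooth function and no Taylor formula.

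\section{Conclusions}

The Jackson inequality of \cite{SS} fails for the printed density, whose translates sum to zero. It also fails for the signed density, whose first discrete moment does not vanish identically. After one averaging of the signed activation, it holds for every exponent $\alpha\in(0,1]$. Its proof then consists of comparing the function and its samples with the same chord.

\section*{Symbols and Notation}

\begin{center}
\begin{tabular}{cl}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$I$, $N$&The interval $[-a,a]$ and the integer $\lfloor na\rfloor$\\
$\omega$, $\omega_2$&Moduli of continuity of orders one and two\\
$\phi$, $W$&Activation and density as printed in \cite{SS}\\
$\sigma$, $V$&Signed activation and its density\\
$\psi$, $U$&Averaged activation and its density\\
$\lambda$&The steepness $|A\theta\log q|$\\
$S_n^K$, $y_k$&Operator with density $K$, and its samples\\
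$m_K$, $M_K$&First discrete moment, and supremum of the second\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Technical Proofs}\label{app}

We prove that $m_V\not\equiv0$. This is used only for the negative result in Theorem~\ref{thm:false}(b).

\begin{proof}
Put $d_k(u)=\sigma(u-k)-\sigma(-k)$, which decays faster than any power of $|k|$. We have $V(u-k)-V(-k)=\frac12(d_{k-1}(u)-d_{k+1}(u))$, and $\sum_kkV(-k)=0$ by evenness. Multiplying the first identity by $k$ and summing gives
\begin{equation}\label{eq:d}
u+m_V(u)=\sum_kkV(u-k)=\sum_kd_k(u).
\end{equation}

Let $\alpha<1$. For $u>0$ every $d_k(u)$ is positive, and $d_0(u)\sim\lambda u^\alpha/4$ as $u\downarrow0$. So $m_V(u)>0$ for small $u>0$.

Let $\alpha=1$. Then $\sigma(z)=(1+e^{-\lambda z})^{-1}$ is holomorphic in the strip $|\operatorname{Im}z|<\pi/\lambda$ and has a pole at $i\pi/\lambda$. Using $\sigma(-z)=1-\sigma(z)$ when $k$ is negative, we obtain
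\[
|d_k(z)|\le\frac2{e^{\lambda(|k|-|\operatorname{Re}z|)}-1}\qquad(|k|>|\operatorname{Re}z|).
\]
Thus $\sum_kd_k(z)$ is holomorphic in the strip. If $m_V\equiv0$, this sum equals $z$ there, by \eqref{eq:d} and the identity theorem. But for $z=it$ with $t\uparrow\pi/\lambda$, the term $d_0(z)$ is unbounded while $\sum_{k\ne0}d_k(z)$ stays bounded. This is a contradiction.
\end{proof}

\end{document}
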